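# Parameter-sharing Edge Caching with Few Shared Blocks: A Tight Ratio of $1-1/(2e)$ in Bounded-density Planar Networks with Uniform Backhaul and Comparable Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** AI models that share parameter blocks can be stored together cheaply on edge servers. For a fixed number of shared blocks, Qu et al. gave a $(1-\epsilon)/2$-approximation of the maximum cache hit ratio. Standard configuration rounding approaches $1-1/e\approx0.632$, and no better ratio is possible in arbitrary networks unless P = NP. We pass this barrier for the kind of network on which the problem was evaluated. We assume that the servers lie in the plane with bounded density, that the long-range backhaul rate is uniform, and that a constant fraction of the servers have spare capacity comparable to the largest, as with equal capacities. For any fixed number of shared blocks, we give a randomized polynomial-time algorithm with expected ratio $(1-\epsilon)(1-1/(2e))$, where $1-1/(2e)\approx0.816$. It violates no capacity and allows arbitrary demands, deadlines and wireless rates. The constant is optimal: every larger ratio is NP-hard to achieve in these networks for some fixed number of shared blocks.

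## I. Introduction

On-device inference requires users to fetch AI models within short deadlines, which favors caching the models at base stations. Models fine-tuned from one backbone have parameter blocks in common, and a server needs only one copy of each block. The TrimCaching framework of Qu et al. [1] asks for the placement that maximizes the cache hit ratio under this storage rule. Its main theorem gives the ratio $(1-\epsilon)/2$ when the number of shared blocks is fixed.

The benchmark to beat is higher than $1/2$. The configuration rounding of Fleischer et al. [2], used with the single-server routine of [1], yields $1-1/e-\epsilon$. This is optimal if a request may be served by an arbitrary set of servers.

In a wireless network, however, these sets are not arbitrary. With a uniform backhaul, as in the experiments of [1], a request can be served either only by nearby servers or by every distant server. We call these requests *local* and *global*. Independent rounding over geographic clusters preserves the local value but can lose a $1/e$ fraction of the global value, because some models are duplicated while others are missing. Replacing all duplicates by missing models moves this loss to the local value. Replacing half of them loses $1/(2e)$ of each.

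Our contributions are as follows.

1. We give a randomized polynomial-time algorithm with ratio $(1-\epsilon)(1-1/(2e))$ for the objective and constraints of [1]. Besides a fixed number of shared blocks, it needs bounded server density in the plane, a uniform long-range backhaul, and comparable spare capacities (Assumptions 1–3).
2. We prove that every larger ratio is NP-hard for some fixed number of shared blocks. This holds with identical servers, disjoint cells, and models made of one backbone and one adapter.
3. Under the same assumptions, we obtain the ratio $1-\epsilon$ when only one of the two kinds of request occurs.
4. We show that the barrier $1-1/e$ returns if either the density bound or the backhaul condition is removed.

The results concern approximability. The algorithm is far slower than that of [1], and we report no experiments.

Section II discusses earlier work. Sections III and IV give the model, the problem and its hardness. Section V presents the algorithm, Section VI treats arbitrary networks, and Section VII concludes. Longer proofs are in the appendices.

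## II. Related Work

For files of equal size, FemtoCaching [3] achieves $1-(1-1/d)^d$ when a request can use at most $d$ caches. This tends to $1-1/e$ when requests can use the whole backhaul. Placement of equal-size files in a hierarchy can be solved exactly by flows [4], but that method handles neither unequal sizes nor sharing.

For separable assignment, a single-bin approximation scheme gives $1-1/e-\epsilon$ [2], [5], and a much faster algorithm appeared recently [6]. Feige and Vondrák [7] exceed $1-1/e$ for generalized assignment by a tiny constant. Sharing-aware packing was studied for virtual machines in [8]. A recent study of shared prefixes on several workers obtains $1/2$ [9]. We know of no earlier ratio above $1-1/e$ for the networks considered here.

We use several established tools:

- grid shifting [10];
- enumeration with linear programming for multidimensional knapsack [11];
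- approximate separation for configuration programs [2];
- fair contention resolution [7];
- grouping by size [12], and giving up a few bins to absorb rounding errors [13].

Our hardness proof starts from the construction of Khot et al. [14], which builds on Feige [15]. The new ingredients are the marked relaxation, the rule that exchanges duplicates for missing models, and the reduction showing that the resulting constant is optimal.

## III. Parameter-sharing Model Caching Framework

We recall the model of [1].

### A. Network Scenario

There is a set $\mathcal M$ of $M$ servers, a set $\mathcal K$ of users and a set $\mathcal I$ of models. User $k$ is associated with the servers in $\mathcal M_k$. A *request* $r=(k,i)$ has weight $p_r\ge0$ and deadline $\bar T_{k,i}$. We normalize the weights to sum to one.

### B. Model Library and Storage Constraints

A model is a set of parameter blocks. A block is *shared* if it belongs to at least two models, and *specific* otherwise. The *type* $\tau_i$ of model $i$ is its set of shared blocks, and $d_i$ is the total size of its specific blocks. Let $w(N)$ be the size of a set $N$ of blocks, so that model $i$ has size $D_i=w(\tau_i)+d_i$. Server $m$ can cache a set $X_m$ of models if

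$$w\Big(\bigcup_{i\in X_m}\tau_i\Big)+\sum_{i\in X_m}d_i\le Q_m. \tag{1}$$

We ignore models that fit on no server. Thus $D_{\max}=\max_iD_i$ is at most $Q_{\max}=\max_mQ_m$.

### C. End-to-end Latency

Let $\bar C_{m,k}$ be the wireless rate, $C_{m,m'}$ the backhaul rate, and $t_{k,i}$ the inference time. Server $m$ answers request $(k,i)$ in time

$$T_{m,k,i}=t_{k,i}+\begin{cases}D_i/\bar C_{m,k},&m\in\mathcal M_k,\\[2pt] \min\limits_{m'\in\mathcal M_k}\big(D_i/C_{m,m'}+D_i/\bar C_{m',k}\big),&m\notin\mathcal M_k.\end{cases}\tag{2}$$

The *service set* of $r=(k,i)$ is $S_r=\{m:T_{m,k,i}\le\bar T_{k,i}\}$.

## IV. Cache Hit Ratio Maximization Problem

### A. Problem Formulation

A placement $\mathbf X=(X_m)_m$ serves $r=(k,i)$ if $i\in X_m$ for some $m\in S_r$. Its hit ratio $U(\mathbf X)$ is the total weight of the served requests. The problem is

$$\mathcal P1:\quad\max\ U(\mathbf X)\quad\text{s.t. (1) for all }m\in\mathcal M.$$

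We denote the optimum by $U^*$ and put $\rho=1-\frac1{2e}$.

### B. Assumptions

The first assumption is that of [1]. The other two are additional.

**Assumption 1.** There are at most $s$ shared blocks, where $s$ is a constant.

**Assumption 2.** Servers and users are given points in the plane. For a given length $R$ and a constant $\Delta$:

- (a) every server in $\mathcal M_k$ is within distance $R$ of user $k$;
- (b) every closed disk of radius $2R$ contains at most $\Delta$ servers;
- (c) if $m$ and $m'$ are more than $R$ apart, then $C_{m,m'}$ depends only on $m'$.

**Assumption 3.** For a constant $\varphi\in(0,1]$, at least $\varphi M$ servers satisfy

$$Q_m-D_{\max}\ge\varphi\,(Q_{\max}-D_{\max}).\tag{3}$$

Equal capacities satisfy Assumption 3 with $\varphi=1$. It also holds if a constant fraction of the servers have capacity $Q_{\max}$, or if all capacities are at least $2D_{\max}$ and within a constant factor of each other.

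The networks simulated in [1] have one coverage radius, one backhaul rate and one capacity. Networks of this kind satisfy Assumptions 2 and 3 at any scale, provided that the server density stays bounded.

### C. Problem Mapping

Let $\mathcal N_k$ be the set of servers within distance $2R$ of user $k$. Call $r=(k,i)$ *local* if $S_r\subseteq\mathcal N_k$, and *global* otherwise.

**Proposition 1.** Under Assumption 2, a global request has $S_r\supseteq\mathcal M\setminus\mathcal N_k$. In particular, $S_r$ omits at most $\Delta$ servers.

*Proof.* A server $m\notin\mathcal N_k$ is outside $\mathcal M_k$ and is more than $R$ away from every member of $\mathcal M_k$. By (2) and Assumption 2(c), all such servers have the same latency. ∎

A global request may fail at a nearby server, for example one with a poor wireless link. The algorithm has to allow for this.

**Proposition 2.** For every $\epsilon>0$ there is an $s$ such that approximating $\mathcal P1$ within $\rho+\epsilon$ is NP-hard under Assumptions 1–3. This holds with $\Delta=1$, equal capacities, equal rates, and one shared and one specific block per model. A randomized polynomial-time algorithm with this expected ratio would imply NP = RP.

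*Proof.* See Appendix A. ∎

## V. Special Case: Planar Networks with a Uniform Backhaul

Fix $\epsilon\in(0,1)$, and put $L=\lceil14/\epsilon\rceil$ and $\eta=1/L$. Assumptions 1–3 are in force unless stated otherwise.

### A. Decomposition into Sub-problems

For each $a\in\{0,\dots,L-1\}$ we form a reduced instance.

- Number the servers satisfying (3) consecutively. Those whose number is congruent to $a$ modulo $L$ form the *reserve*, which stays empty until the last step.
- Divide the plane into half-open square cells by the horizontal and vertical lines with coordinates in $4R(a+L\mathbb Z)$. For each cell containing a server or a user, its non-reserve servers form a *cluster*, which may be empty.
- Discard the requests of user $k$ unless the closed axis-parallel square of side $4R$ centered at $k$ lies in one cell. The cluster of that cell is the *home* of the user's requests.

Let $U_a^*$ be the largest weight of surviving requests that can be served without the reserve.

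**Proposition 3.** Each cluster has at most $c=4L^2\Delta$ servers, and the reserve has at least $\lfloor\varphi M/L\rfloor$ servers. For some $a$, we have $U_a^*\ge(1-3\eta)U^*$.

*Proof.* A cell is covered by $4L^2$ squares of side $2R$, each contained in a disk of radius $2R$. The bound on the reserve is immediate.

Assign each request served by an optimal placement to one server that serves it. The request is discarded for at most two values of $a$, one per coordinate. Its server is in the reserve for at most one value. Averaging over $a$ gives the last claim. ∎

From now on, requests are surviving requests. A local request cannot be served by a cluster other than its home. A global request can be served by every server of every cluster other than its home.

The *pattern* of a model in a set of servers is the subset that caches it.

**Proposition 4.** Suppose only Assumption 1. Consider a constant number of servers and values $v_i(P)\ge0$ for all patterns $P$, with $v_i(\emptyset)=0$. A feasible choice of patterns that maximizes $\sum_iv_i(P_i)$ within a factor $1-\eta$ can be found in polynomial time.

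*Proof.* See Appendix B. ∎

### B. A Marked Configuration Program

Let $a_i(P)$ and $b_i(P)$ be the weights of the local and global requests for model $i$, respectively, whose service sets meet $P$. Let $b_i$ be the weight of all global requests for $i$.

A *configuration* $\Gamma$ of cluster $g$ is a feasible placement on $g$ in which each cached model is marked *single*, marked *paired*, or left unmarked. The marks describe two ways to serve global requests. One cluster with pattern $P$ earns $b_i(P)$, while two clusters together always earn $b_i$. Accordingly, define

$$\operatorname{val}(\Gamma)=\sum_ia_i(P_i)+\sum_{i\text{ single}}b_i(P_i)+\sum_{i\text{ paired}}\frac{b_i}2 .$$

Introduce variables $\lambda_{g,\Gamma}\ge0$. Let $\sigma_{g,i}$ and $\pi_{g,i}$ be the sums of $\lambda_{g,\Gamma}$ over the configurations of $g$ in which $i$ is single and paired, respectively. Put

$$\sigma_i=\sum_g\sigma_{g,i},\qquad\pi_i=\frac12\sum_g\pi_{g,i},\qquad\theta_i=\sigma_i+\pi_i,\qquad y_i=\sigma_i+2\pi_i .$$

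The relaxation is

$$\mathcal P2:\quad\max\sum_{g,\Gamma}\lambda_{g,\Gamma}\operatorname{val}(\Gamma)\quad\text{s.t.}\quad\sum_\Gamma\lambda_{g,\Gamma}\le1,\quad\theta_i\le1,\quad\pi_{g,i}\le\pi_i\quad\forall g,i.$$

**Proposition 5.** A feasible solution of $\mathcal P2$ with polynomial support and value at least $(1-\eta)^2U_a^*$ can be found in polynomial time.

*Proof.* See Appendix C. ∎

Each cluster now independently draws a configuration according to $\lambda$. Any remaining probability goes to the empty configuration.

### C. Releasing Copies

Each marked occurrence of a model in a cluster is either *retained* or *released*. We also choose a bit $Z_i$, where $Z_i=1$ orders a new copy of model $i$. The following rule makes these choices for one model, whose index we omit.

**Proposition 6.** There is a randomized rule that sees only the marks of the model and has the following properties.

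- (a) Conditional on its mark, each marked cluster is retained with probability exactly $\rho$.
- (b) $\theta/(2e)\le\Pr[Z=1]\le y/(2e)$.
- (c) For each cluster $h$, with probability at least $\rho\theta$, at least one of the following occurs: $Z=1$; a single cluster is retained; a paired cluster other than $h$ is retained.

*Proof.* See Appendix D. ∎

Let $H_i$ be the number of released occurrences of model $i$. Parts (a) and (b) give

$$\mathbb EZ_i\le y_i/(2e)=\mathbb EH_i.$$

Thus each model frees, in expectation, at least as much space as it orders.

### D. Refilling the Servers

Call a server *suitable* for $i$ if $b_i(\{m\})\ge(1-\eta)b_i$. By Proposition 1, $\sum_m(b_i-b_i(\{m\}))\le\Delta b_i$. Hence at most $\Delta L$ servers are unsuitable for $i$.

**Proposition 7.** There is a constant $M_0=M_0(s,\Delta,\varphi,L)$ such that the following holds for $M\ge M_0$. Suppose that, for each model $i$, the releases and $Z_i$ depend only on its marks and its own independent random seed, and that $\mathbb EZ_i\le\mathbb EH_i$. Then, with probability at least $1-\eta^2$, a polynomial-time procedure places every ordered copy on a suitable server. It keeps all unreleased copies and respects (1).

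*Proof.* See Appendix E. ∎

The complete method is as follows.

> **Algorithm 1: Release and Refill**
>
> 1. If $M<M_0$, apply Proposition 4 to all servers, with $v_i(P)$ the weight of the original requests for $i$ whose service sets meet $P$. Return the result.
> 2. For each $a\in\{0,\dots,L-1\}$:
>    1. Form the reduced instance, solve $\mathcal P2$, and draw the configurations.
>    2. For each model with $\theta_i\le\eta$, retain everything and set $Z_i=0$. For each other model, apply Proposition 6 with independent randomness. Always retain unmarked copies.
>    3. Delete each released occurrence from all servers of its cluster.
>    4. Add the ordered copies by Proposition 7. If the procedure fails, add none.
> 3. Return the best of the $L$ placements.

### E. Analysis of the Algorithm

**Theorem 1.** Under Assumptions 1–3, for fixed $s,\Delta,\varphi$ and $\epsilon$, Algorithm 1 runs in polynomial time and always returns a feasible placement.

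*Proof.* The numbers $L$, $c$ and $M_0$ are constants. The steps given by Propositions 4, 5 and 7 take polynomial time. The rule of Appendix D uses explicit elementary functions of $\lambda$. Polynomially many bits suffice to sample it for all models within total variation distance $\eta$. The sampled configurations are feasible, and both deletion and refilling preserve (1). ∎

**Theorem 2.** Under Assumptions 1–3, the output $\hat{\mathbf X}$ of Algorithm 1 satisfies

$$\mathbb E\,U(\hat{\mathbf X})\ge(1-\epsilon)\Big(1-\frac1{2e}\Big)U^* .$$

*Proof.* See Appendix F. ∎

By Proposition 2, no larger constant is achievable for every fixed $s$ unless NP = RP. The loss comes from the competition between the two kinds of request.

**Corollary 1.** Under Assumptions 1–3, suppose that the requests with nonempty service sets are all local or all global. Then, for every fixed $\epsilon>0$, the expected ratio $1-\epsilon$ is achievable in polynomial time.

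*Proof.* See Appendix F. ∎

## VI. The General Case: Arbitrary Networks

Some restriction on the network is necessary to pass $1-1/e$. The following is a direct consequence of the construction in [14].

**Proposition 8.** Suppose that either Assumption 2(b) or Assumption 2(c) is dropped. For every $\epsilon>0$ and a suitable constant $\varphi$, approximating $\mathcal P1$ within $1-1/e+\epsilon$ is then NP-hard under the remaining assumptions, even without shared blocks.

*Proof.* See Appendix A. ∎

## VII. Conclusions

We determined the best approximation ratio achievable for every fixed number of shared blocks in bounded-density planar networks with a uniform backhaul and comparable spare capacities. It is $1-1/(2e)$, up to an arbitrarily small loss and assuming NP $\ne$ RP. For these networks, this improves both the ratio $1/2$ of [1] and the general benchmark $1-1/e$. We do not know whether Assumption 3 can be removed. Obtaining the same ratio with a practical running time is also open.

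## Appendix A: Proofs of Propositions 2 and 8

The following lemma is a form of the result of [14]. We include a proof because we need its exact structure.

**Lemma 1.** For every $\gamma>0$ there are constants $q,\nu$ for which the following problem is NP-hard. Given subsets $(F_v)_{v\in V}$ of a set $\Omega$, each of size $\nu$, with $\nu|V|=q|\Omega|$, distinguish between these cases.

- **Yes:** $V$ splits into $q$ classes such that the sets of each class partition $\Omega$.
- **No:** every split $V_1,\dots,V_q$ satisfies $\sum_j|\bigcup_{v\in V_j}F_v|\le(1-1/e+\gamma)q|\Omega|$.

*Proof.* For some $\gamma_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic [16].

Consider the following game on such a graph. One prover receives a uniform $\ell$-tuple $u$ of edges. It answers with a label $\alpha$ that properly colors the two ends of each edge, separately in each coordinate. There are $q=6^\ell$ labels. The other prover receives a tuple $z$ consisting of a uniform endpoint of each edge, and answers with an element of $[3]^\ell$. We write $z\sim u$. The provers win if the second answer equals the restriction $\alpha|_z$.

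In the second case of the coloring problem, the game with $\ell=1$ has value at most $1-\gamma_0/2$. By parallel repetition [17], the value for general $\ell$ is at most a number $\xi_\ell$ that tends to zero and does not depend on the graph.

Fix an integer $n\ge2$. Let $\Omega$ consist of the tuples $(z,u_1,\dots,u_n,x)$ with $z\sim u_t$ for all $t$ and $x:[3]^\ell\to[n]$. Let $V$ consist of the pairs $(u,\alpha)$, and define

$$F_{u,\alpha}=\{(z,u_1,\dots,u_n,x)\in\Omega:\ z\sim u,\ u_{x(\alpha|_z)}=u\}.$$

Every set has size $\nu=2^\ell5^{\ell(n-1)}n^{3^\ell}$. Every element lies in $3^\ell2^\ell=q$ sets. Hence $\nu|V|=q|\Omega|$.

*Yes case.* Take a proper coloring and permute its colors separately in each of the $\ell$ coordinates. This gives $q$ strategies that always win. They use each pair $(u,\alpha)$ exactly once, so they split $V$ into $q$ classes. If a strategy answers $\beta$ to $z$, its class covers $(z,u_1,\dots,u_n,x)$ exactly once, through $u=u_{x(\beta)}$.

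*No case.* Fix a split, and let $\Lambda_j(u)=\{\alpha:(u,\alpha)\in V_j\}$. Choose $j\in[q]$ and an element of $\Omega$ uniformly. Each $u_t$ is uniform, so $\mathbb E|\Lambda_j(u_t)|=1$. Put $A_t=\{\alpha|_z:\alpha\in\Lambda_j(u_t)\}$. Class $j$ covers the element exactly when $x(\beta)=t$ for some $t$ and some $\beta\in A_t$.

If the sets $A_t$ are disjoint, the probability of this event over $x$ is at most

$$1-(1-1/n)^{\sum_t|\Lambda_j(u_t)|}.$$

By Jensen's inequality, this expression has expectation at most $1-(1-1/n)^n$.

It remains to bound the probability of an intersection. Some list $\Lambda_j(u_t)$ has more than $h$ labels with probability at most $n/h$. For $t\ne t'$, the probability that both lists have at most $h$ labels and $A_t\cap A_{t'}\ne\emptyset$ is at most $h^2\xi_\ell$. To see this, fix $j$. Let the first prover answer with a uniform label from $\Lambda_j(u)$. Let the second choose a uniform $u'$ with $z\sim u'$ and restrict a uniform label from $\Lambda_j(u')$. Empty lists give arbitrary answers. On the event in question, the provers win with probability at least $1/h^2$.

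The covered fraction is therefore at most

$$1-(1-1/n)^n+n/h+n^2h^2\xi_\ell.$$

Choosing $n$, then $h$, then $\ell$ large enough proves the lemma. ∎

**Proof of Proposition 2.** Apply Lemma 1 with $\gamma=\epsilon$. Create $q$ backbones of size $\nu+1$. For $j\in[q]$ and $\omega\in\Omega$, model $(j,\omega)$ consists of backbone $j$ and a specific block of size one.

Create a server of capacity $2\nu+1$ for each $v\in V$. It can hold up to $\nu$ models, all with the same backbone. Place the servers $5R$ apart on a line. Set all rates to one and all inference times to zero.

Each user is associated with one server and requests one model. All users have equal weight. There are two groups.

- For each $v$, each $j$ and each $\omega\in F_v$, a user at $v$ requests $(j,\omega)$ with deadline $\nu+2$. Only $v$ can serve it.
- For each $(j,\omega)$, a user at an arbitrary server requests it with deadline $2(\nu+2)$. Every server can serve it.

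In the Yes case, let each $v\in V_j$ cache $\{j\}\times F_v$. This gives $\nu|V|+q|\Omega|=2q|\Omega|$ hits.

In any feasible placement, server $v$ caches a set $\{j(v)\}\times Y_v$ with $|Y_v|\le\nu$. The number of hits is at most

$$\sum_v|Y_v\cap F_v|+\sum_v|Y_v\setminus F_v|+\sum_j\Big|\bigcup_{v:\,j(v)=j}F_v\Big|.$$

Here the first sum counts hits in the first group, and the other two bound those in the second. In the No case the total is at most $(2-1/e+\epsilon)q|\Omega|$. The ratio between the two cases is thus at most $\rho+\epsilon/2$.

No placement has more than $2q|\Omega|$ hits. Hence an algorithm with expected ratio $\rho+\epsilon$ exceeds the No bound with constant probability in the Yes case. It never does so in the No case, which gives NP = RP. ∎

**Proof of Proposition 8.** Use Lemma 1 with $\gamma=\epsilon/2$. Take $q$ unrelated models of size one and a server of capacity one for each $v\in V$. For each $(j,\omega)$, one user requests model $j$, with inference time zero. It suffices to make this request servable exactly by the servers $v$ with $\omega\in F_v$. The number of hits of a placement that fills every server is then the sum in Lemma 1.

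Without Assumption 2(b), put all servers and users within distance $R$ of each other, and associate every user with every server. Use wireless rate one if $\omega\in F_v$, rate $1/2$ otherwise, and deadline one.

Without Assumption 2(c), add a server $m_\omega$ of capacity zero for each $\omega$, and place all servers $5R$ apart. Associate user $(j,\omega)$ with $m_\omega$, with wireless rate one and deadline two. Set $C_{v,m_\omega}=1$ if $\omega\in F_v$, and set all other backhaul rates to $1/2$. Assumption 3 holds with $\varphi=q/(q+\nu)$. ∎

## Appendix B: Proof of Proposition 4

We follow the method of [11]. Let there be $n$ servers. Enumerate the sets $N_m$ of shared blocks stored on them, subject to $w(N_m)\le Q_m$. There are at most $2^{sn}$ choices. Allow pattern $P$ for model $i$ only if $\tau_i\subseteq N_m$ for all $m\in P$. The storage constraints become

$$\sum_{i:\,m\in P_i}d_i\le Q_m-w(N_m).$$

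If there are at most $nL$ models, enumerate all patterns. Otherwise, enumerate the $nL$ most valuable models of an optimal solution together with their patterns. The smallest of their values, $v_0$, is at most $\mathrm{OPT}/(nL)$. For the other models, allow only patterns of value at most $v_0$, including the empty pattern.

Find an optimal basic solution of the linear relaxation for the other models. It has one equation per model and $n$ capacity constraints. Therefore at most $n$ models are split among several patterns. Give these models the empty pattern. The result is feasible, and for the correct enumeration it loses at most $nv_0\le\eta\,\mathrm{OPT}$. ∎

## Appendix C: Proof of Proposition 5

Take an optimal placement of the reduced instance. If a model occurs in exactly one cluster, mark it single there. If it occurs in several, mark it paired in two of them. This is a feasible solution of $\mathcal P2$ with value $U_a^*$.

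The dual of $\mathcal P2$ has nonnegative variables $\zeta_g,\alpha_i,\mu_{g,i}$. It minimizes $\sum_g\zeta_g+\sum_i\alpha_i$ subject to

$$\zeta_g\ge\operatorname{val}(\Gamma)-\sum_{i\text{ single}}\alpha_i-\sum_{i\text{ paired}}\Big(\frac{\alpha_i}2+\mu_{g,i}-\frac12\sum_h\mu_{h,i}\Big)\tag{4}$$

for every configuration $\Gamma$ of every cluster $g$.

The right side of (4) is a sum over models. For each model and nonempty pattern, choose the best mark. The resulting value is nonnegative, because leaving the model unmarked gives $a_i(P)$. Hence Proposition 4 maximizes the right side within a factor $1-\eta$.

We now use approximate separation as in [2]. For a target $t$, run the ellipsoid method on the dual with the additional constraint that its objective is at most $t$. At each query point, check the explicit constraints, and then check (4) for the configurations returned by Proposition 4. There are two outcomes.

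- Some point passes all checks. Then $(\zeta/(1-\eta),\alpha,\mu)$ is dual feasible, so $U_a^*\le t/(1-\eta)$.
- The method finds polynomially many constraints that are jointly infeasible. By duality, $\mathcal P2$ restricted to the corresponding configurations has value greater than $t$. We solve this restricted program exactly.

If $U_a^*>0$, it lies between the smallest positive request weight and one. Trying polynomially many powers of $1-\eta$ therefore includes a target with $(1-\eta)^2U_a^*\le t<(1-\eta)U_a^*$. For this target the second outcome occurs. Return the best solution found, or the zero solution if none is found. ∎

## Appendix D: Proof of Proposition 6

Cluster $g$ is single with probability $\sigma_g$ and paired with probability $\pi_g$, independently of the other clusters. Recall that $\pi_g\le\pi$, that $\theta\le1$, and that $y=2\theta-\sigma\le2$.

We will *protect* some marked clusters, each with probability at most $\rho$ conditional on its mark. Protected clusters are retained. If this conditional probability is $p$, an unprotected cluster is retained with probability $(\rho-p)/(1-p)$. This gives (a), so it suffices to prove (b), and (c) for protected clusters.

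*Activation.* Let $\kappa\in\{\rho,1\}$, to be chosen below. Independently activate each marked cluster $g$ with probability

$$\frac{1-e^{-\kappa\sigma_g}}{\sigma_g}\ \text{ if it is single},\qquad\frac{e^{-\kappa\sigma_g}(1-e^{-\kappa\pi_g})}{\pi_g}\ \text{ if it is paired}.$$

Both numbers are at most $\kappa$. Unconditionally, $g$ is not active with probability $e^{-\kappa(\sigma_g+\pi_g)}$.

Let $E_0$ be the event that no cluster is active. Let $E_g$ be the event that $g$ is paired and is the only active cluster. These events are disjoint. With $z=e^{-\kappa y}$,

$$\Pr[E_0]=z,\qquad\Pr[E_g]=z(e^{\kappa\pi_g}-1),\qquad\Pr[E_0\cup E_h]\le e^{-\kappa\theta}.\tag{5}$$

In both cases below, the event in (c) can fail only if $E_0\cup E_h$ occurs and $Z=0$. We set $Z=0$ except where specified.

**Case 1: $\sigma\ge1/2$.** Take $\kappa=1$. Give each active single cluster $g$ an independent time in $[0,1]$ with density proportional to $e^{-\sigma_gt}$, and protect the earliest one. If no single cluster is active, protect all active paired clusters.

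Cluster $g$ is single and protected with probability

$$\int_0^1\sigma_ge^{-\sigma t}\,dt\le2(1-e^{-1/2})\sigma_g\le\rho\sigma_g.$$

It is paired and protected with probability $e^{-\sigma}(1-e^{-\pi_g})\le e^{-1/2}\pi_g\le\rho\pi_g$.

Since $y\le3/2$, we have $z\ge e^{-3/2}>1/(2e)$. We can therefore set $Z=1$ on a random part of $E_0$ of probability $\theta/(2e)$. This gives (b). The probability in (c) is at least

$$1-e^{-\theta}+\frac\theta{2e}\ge\Big(1-\frac1e\Big)\theta+\frac\theta{2e}=\rho\theta .$$

**Case 2: $\sigma<1/2$.** Take $\kappa=\rho$ and protect all active clusters. We will have $\Pr[Z=1]=B$, where $B=y/(2e)$, which gives (b). Put

$$f(\theta)=\rho\theta-1+e^{-\rho\theta}.$$

For (c), it suffices to bound the failure probability by $e^{-\rho\theta}-f(\theta)$.

The function $f$ is convex and increasing on $[0,1]$. It satisfies $f(0)=0$, $f(1/2)<0.074<1/(4e)$ and $f(1)<0.259<3/(4e)$. Interpolating between these three points gives

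$$f(\theta)\le\frac{\max\{\theta,\,2\theta-1/2\}}{2e}\le B.\tag{6}$$

If $B\le z$, set $Z=1$ on a random part of $E_0$ of probability $B$. Then (5) and (6) prove (c).

Suppose now that $B>z$. Then $y>3/2$, since otherwise $B<0.276<0.294<z$. Also $2\pi=y-\sigma>y-1/2$. The function $e^{-\rho y}(1+\rho(y-1/2))$ is decreasing for $y\ge1/2$, so

$$z(1+2\pi\rho)\ge e^{-2\rho}(1+3\rho/2)>0.43>1/e\ge B.$$

Hence

$$\frac{B-z}{2\pi}\le\rho z.\tag{7}$$

Set $Z=1$ on all of $E_0$, and on a random part of each $E_g$ of probability $(B-z)\pi_g/(2\pi)$. This is possible by (5) and (7), and the total probability is $B$. The failure probability is at most

$$z(e^{\rho\pi_h}-1)-\frac{(B-z)\pi_h}{2\pi}.$$

By (7), this expression is nondecreasing in $\pi_h$. At $\pi_h=\pi$ it equals $e^{-\rho\theta}-(B+z)/2$.

Finally, convexity of the exponential gives $z\ge e^{-3/2}(5/2-\rho y)$. Since $\rho e^{-3/2}<0.183<1/(2e)$, we obtain

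$$\frac{B+z}2\ge\frac54e^{-3/2}>0.278>f(1)\ge f(\theta).$$

This proves (c). ∎

## Appendix E: Proof of Proposition 7

A released occurrence of model $i$ leaves a *hole* of size $d_i$ and type $\tau_i$ on one fixed server of its pattern. We continue to count all shared blocks of the sampled configurations as stored. Holes of type $\tau$ can therefore receive the specific blocks of any models of type $\tau$ that fit.

Put $\delta=\varphi^2/(2^{s+4}L)$. For each of the at most $2^s$ types, allocate $\lceil10\delta M\rceil$ reserve servers to large models and $\lceil4\delta M/\varphi\rceil$ to small models, as defined below. For large $M$ the total is at most

$$2^s\cdot15\delta M/\varphi=\tfrac{15}{16}\varphi M/L\le\lfloor\varphi M/L\rfloor.$$

We take $M_0$ large enough for this, and also so that $\delta M\ge4$ and $\delta^2M>\Delta L$.

Fix a type $\tau$. If $Q_{\max}=w(\tau)$, all its models have $d_i=0$, and each ordered copy can go to any suitable reserve server of this type. Otherwise, rescale sizes so that $Q_{\max}-w(\tau)=1$. The type-$\tau$ models on any server then have total specific size at most one. By (3) and $w(\tau)\le D_{\max}\le Q_{\max}$, a reserve server can hold any single model and has space at least $\varphi$ after storing $\tau$. Call model $i$ *large* if $d_i>\delta$, and *small* otherwise.

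**Step 1: A variance bound.** Give the models of type $\tau$ weights $u_i\in[0,1]$ whose sum is at most one on every set that fits on a server. Let $W=\sum_iu_iY_i$, where either $Y_i=Z_i$ for all $i$ or $Y_i=H_i$ for all $i$. We claim that

$$\operatorname{Var}W\le25cM.\tag{8}$$

For a function $W$ of independent inputs, the Efron–Stein inequality [18] states that $\operatorname{Var}W\le\frac12\sum_j\mathbb E(W-W^{(j)})^2$, where $W^{(j)}$ is obtained by resampling input $j$. Our inputs are the configurations and the seeds.

Let $n_i$ be the number of marks of model $i$. It is a sum of independent Bernoulli variables with mean $y_i\le2$, so $\mathbb En_i^2\le3y_i$. Since $H_i\le n_i$ and $\mathbb EZ_i\le\mathbb EH_i$, we have $\mathbb EY_i^2\le3y_i$. Also $\sum_iu_iy_i\le M$, because every mark comes with a cached copy. The seeds thus contribute at most $\sum_i2u_i^2\,\mathbb EY_i^2\le6M$ to the sum.

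Now resample the configuration of cluster $g$. Only the set $J$ of models marked in the old or the new configuration is affected, and $\sum_{i\in J}u_i\le2|g|$. Each $Y_i$ changes by at most $1+n_i'$, where $n_i'$ counts the marks outside $g$. The variables $n_i'$ are independent of $J$, and $\mathbb E(1+n_i')^2\le11$. By Cauchy–Schwarz, the expected squared change of $W$ is at most

$$2|g|\;\mathbb E\sum_{i\in J}u_i(1+n_i')^2\le44|g|^2 .$$

Summing over clusters gives at most $44cM$, and (8) follows.

**Step 2: A likely event.** List the large models by nonincreasing $d_i$. A server holds at most $1/\delta$ of them, so their expected number of holes is at most $M/\delta$. Cut the list greedily into consecutive segments with $\sum\mathbb EH_i\le\delta M$ in each. Since $\mathbb EH_i\le2$, every segment but the last has sum at least $\delta M/2$. Thus there are at most $2/\delta^2+1$ segments.

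Consider $\sum Z_i$ and $\sum H_i$ over each segment, and $\sum d_iZ_i$ and $\sum d_iH_i$ over the small models. Apply (8) with $u_i=\delta$ on a segment or $u_i=d_i$ on the small models, and $u_i=0$ elsewhere. By Chebyshev's inequality, each of these sums differs from its mean by more than $\delta^3M$ with probability at most $25c/(\delta^8M)$.

The number of sums over all types is bounded by a constant. For large enough $M_0$, no such deviation occurs with probability at least $1-\eta^2$. Assume this from now on.

**Step 3: Large models.** A prefix of the list consists of full segments and at most one partial segment. Since $\mathbb EZ_i\le\mathbb EH_i$, every prefix satisfies

$$\sum(Z_i-H_i)\le(2/\delta^2+1)\,2\delta^3M+\delta M+\delta^3M\le8\delta M.\tag{9}$$

Process the ordered large models in list order. Put model $i$ into an unused hole that lies on a suitable server and was left by a model no later than $i$ in the list. If there is no such hole, say that $i$ *overflows*.

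Let $i$ be the last model that overflows. At that moment, all holes of the prefix ending at $i$ are used, except at most $\Delta L/\delta$ on unsuitable servers. By (9), the total number of overflows is at most $8\delta M+\Delta L/\delta\le9\delta M$.

Give each overflowing model its own reserve server. At least $\delta M>\Delta L$ of the allocated servers remain unused at all times, so a suitable one is always available.

**Step 4: Small models.** On each non-reserve server, merge the small holes of type $\tau$ into one space. Add the spaces on the reserve servers allocated to small models. Each server offers space at most one. With sums over small models, the total space is at least $\sum d_iH_i+4\delta M$, while the ordered copies need at most $\sum d_iH_i+2\delta^3M$. Thus at least $2\delta M$ space remains throughout.

Place the ordered copies one at a time. If every suitable server for the current model had less than $\delta$ space, the remaining space would be at most $\delta M+\Delta L<2\delta M$, a contradiction. So every copy is placed.

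Different types use disjoint holes and disjoint reserve servers, as do large and small models. Hence (1) holds on every server. ∎

## Appendix F: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** For $M<M_0$, Proposition 4 gives the ratio $1-\eta$. Otherwise, fix the value of $a$ given by Proposition 3. Let $\Phi$ be the value of the computed solution of $\mathcal P2$. Then

$$\Phi\ge(1-\eta)^2(1-3\eta)U^*.\tag{10}$$

For a global request $r=(k,i)$, let $\beta_r$ be the probability that its home marks $i$ single with a pattern disjoint from $S_r$. Every nonempty pattern in another cluster meets $S_r$. Therefore

$$\Phi=A+\sum_{r=(k,i)\text{ global}}p_r(\theta_i-\beta_r),\tag{11}$$

where $A$ is the expected weight of local requests served by the sampled configurations.

Call a request *credited* if a retained copy serves it, or if it is global and its model has $Z_i=1$. Let $\Psi$ be the total credited weight. We first show that $\mathbb E\Psi\ge\rho\Phi$.

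*Local requests.* The rule sees only marks, and the clusters are independent. So each occurrence is retained with probability at least $\rho$, even conditional on the whole configuration of its cluster. The local requests contribute at least $\rho A$.

*Global requests with $\theta_i>\eta$.* Apply Proposition 6(c) with $h$ the home of $r$. If its event occurs and $r$ is not credited, then $h$ is single and retained, with a pattern disjoint from $S_r$. The latter event has probability $\rho\beta_r$. Thus $r$ is credited with probability at least $\rho(\theta_i-\beta_r)$.

*Global requests with $\theta_i\le\eta$.* Nothing is released. The clusters serve $r$ independently, with probabilities that sum to at least $y_i-\pi_{h,i}-\beta_r\ge\theta_i-\beta_r$. Hence $r$ is credited with probability at least

$$1-e^{-(\theta_i-\beta_r)}\ge(1-\eta)(\theta_i-\beta_r)\ge\rho(\theta_i-\beta_r).\tag{12}$$

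Together with (11), these bounds give $\mathbb E\Psi\ge\rho\Phi$.

It remains to compare $\Psi$ with the actual hit ratio. If refilling succeeds, the credited weight that is not served is at most $\eta\sum_ib_iZ_i\le\eta\Psi$. If it fails, this weight is at most $\sum_{i:\theta_i>\eta}b_i$. Proposition 6(b) gives

$$\mathbb E\Psi\ge\sum_ib_i\,\mathbb EZ_i\ge\frac\eta{2e}\sum_{i:\,\theta_i>\eta}b_i .$$

By Proposition 7, failure has probability at most $\eta^2$. Using (10), we conclude that

$$\mathbb E\,U(\hat{\mathbf X})\ge(1-\eta-2e\eta)\,\mathbb E\Psi\ge(1-7\eta)\rho\Phi\ge(1-12\eta)\rho U^* .$$

Every output has value at most $U^*$, so the finite-precision sampling in Theorem 1 costs at most $\eta U^*\le2\eta\rho U^*$. Since $14\eta\le\epsilon$, the theorem follows. ∎

**Proof of Corollary 1.** If all requests with nonempty service sets are local, the reduced objective is a sum over clusters. Propositions 3 and 4 then give the ratio $(1-3\eta)(1-\eta)\ge1-\epsilon$.

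If they are all global, then $A=0$. For models with $\theta_i>\eta$, replace the rule of Proposition 6 by the following: release every marked occurrence, and set $Z_i=1$ independently with probability $\theta_i$. Since $\mathbb EZ_i=\theta_i\le y_i=\mathbb EH_i$, Proposition 7 applies.

Each global request for such a model is credited with probability at least $\theta_i$. With (11) and (12), this gives $\mathbb E\Psi\ge(1-\eta)\Phi$. The rest of the proof of Theorem 2 is unchanged and yields the ratio $1-14\eta\ge1-\epsilon$. ∎
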